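# LEAP: Local Extrapolation for Submodular Maximization Beyond Machine Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine that stores $\Psi$ elements can evaluate a submodular function only on sets of size at most $\Psi$. MapReduce (MR) algorithms that use only a value oracle therefore stop at solutions of size $k=O(\Psi)$, and for general monotone submodular functions this is unavoidable. We determine the corresponding limit for weighted coverage functions, a class containing the usual benchmarks for distributed algorithms. With $n$ elements and $Q\ge n^{1+\Omega(1)}$ queries, the optimal approximation ratio is
$$\Theta\left(\min\left\{1,\ \frac{\Psi\cdot\min\{\Psi,\log Q\}}{k}+\frac kn\right\}\right).$$
Thus the solution can outgrow the memory, up to $k=\Theta(\Psi\log n)$ with polynomially many queries (if $\Psi\ge\log n$) and up to $k=\Theta(\Psi^2)$ with unlimited queries. Our algorithm, LEAP, reaches these limits with ratio $1-1/e-\varepsilon$ in $O(\log k\log n)$ adaptive rounds for fixed $\varepsilon$. The matching hardness result holds for randomized algorithms with exact oracle answers and any number of rounds.

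## 1 Introduction

Many summarization and influence tasks ask for a few elements of a large ground set $\mathcal N$ that together have high value. Write $n=|\mathcal N|\ge 2$ and $\Delta_f(e\mid S)=f(S\cup\{e\})-f(S)$. A function $f$ is monotone and submodular if these marginal gains are nonnegative and do not increase as $S$ grows. The problem is to approximate
$$\mathrm{OPT}=\max\{f(S):S\subseteq\mathcal N,\ |S|\le k\}.$$
Three issues arise when $k$ is large.

**Issue 1. Machine memory limits the solution size.** RandGreeDi [4] and R-DASH [11] gather $k$ elements from each of about $n/\Psi$ machines on one machine, which requires $k=O(\Psi^2/n)$. Dey, Chen and Kuhnle [11] proposed the MED framework to lift this restriction by building the solution in installments. However, each installment is evaluated against the earlier ones. As their extended paper [10] explains, MED reaches $k=O(\Psi)$ in the value oracle model, and goes further only when auxiliary information about $f$ can be transmitted.

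**Issue 2. Submodularity alone permits nothing more.** Call an algorithm *$\Psi$-local* if it queries only sets of size at most $\Psi$. Appendix A relates this notion to the MR model. Downie, Gharesifard and Smith [12] consider $\min\{|S\setminus O|,\Psi\}+|S\cap O|$ for a hidden $k$-set $O$. Small queries reveal nothing about $O$, so a local algorithm has ratio at most $\Psi/k+k/n$. Their positive results depend on curvature parameters.

**Issue 3. The objectives in use have more structure.** Let $\chi_S(T)$ be $1$ if $S\cap T\neq\emptyset$ and $0$ otherwise. A *coverage function* has the form
$$f(S)=\sum_{T\subseteq\mathcal N}w(T)\chi_S(T),\qquad w\ge0.$$
All four applications in [11] are of this form: image summarization, influence maximization, revenue maximization and maximum coverage (Appendix B). The bound of Issue 2 does not address this class.

**Question.** *Given only a value oracle for a coverage function, by how much can the solution exceed the memory of a machine?*

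**Table 1.** Largest $k$ admitting a constant ratio in the value oracle model, for fixed $\varepsilon$, $k=o(n)$ and $Q\ge n^{1+\Omega(1)}$. MED is run with an $\alpha$-approximation algorithm.

| Reference | Objective | Largest $k$ | Ratio |
|---|---|---|---|
| R-DASH [11] | submodular | $O(\Psi^2/n)$ | $(1-1/e-\varepsilon)/2$ |
| MED [10, 11] | submodular | $O(\Psi)$ | $1-e^{-\alpha}$ |
| Hardness [12] | submodular | $O(\Psi)$ | any constant |
| **LEAP (Theorem 1)** | coverage | $\Omega(\Psi\min\{\Psi,\log Q\})$ | $1-1/e-\varepsilon$ |
| **Hardness (Theorem 2)** | coverage | $O(\Psi\min\{\Psi,\log Q\})$ | any constant |

**Technical Challenges.** The closest earlier work concerns estimating a single union. Linial and Nisan [17] showed that the intersections of at most $\Psi\le\sqrt k$ out of $k$ sets determine the size of their union up to a factor $\Theta(k/\Psi^2)$. A degree-$\Psi$ polynomial approximating the OR of $k$ bits needs coefficients of total size $2^{\tilde\Theta(k/\Psi)}$ [19]; see also [5, 6, 16]. A logarithmic range of extrapolation also occurs in predicting unseen species from samples [18]. These results suggest our thresholds, but leave two obstacles.

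First, estimating $f$ is not enough to maximize it. A function within a factor $1\pm o(1)$ of a coverage function can require exponentially many queries to maximize [15].

Second, large coefficients obstruct sampling, but they do not obstruct an exact oracle. One exact answer can expose an exponentially small difference between two instances. A hardness proof must conceal such differences from adaptive queries while keeping all weights nonnegative.

**Contributions.**

- We construct a surrogate for $f$ that is within a factor $1-\varepsilon$ of $f$, is *exactly* monotone and submodular, and can be estimated from small sets (Section 2).
- We give LEAP, which has ratio $1-1/e-\varepsilon$ for $k=O(\Psi^2)$ and makes $2^{O(k/\Psi)}\,n\,\mathrm{polylog}(n)$ queries, with constants depending on $\varepsilon$ (Section 3). To our knowledge, it is the first local algorithm with a constant ratio on all coverage functions for some $k=\omega(\Psi)$.
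- We prove a matching hardness result, which gives the optimal ratio up to a constant factor for all $\Psi\le k\le n$ (Section 4).

Throughout, $\Psi\le k\le n$ and $\log$ is to base 2. The random set $S(\theta)$ contains each element of $S$ independently with probability $\theta$. Approximation ratios hold in expectation. We use the tail bound $\Pr[Y\ge t]\le(e\,\mathbb E Y/t)^t$ for binomial $Y$ and $t\ge\mathbb EY$.

## 2 Local Low-Adaptive Procedures

This section develops the components of LEAP. Fix $\varepsilon\in(0,1/4]$.

### 2.1 A Submodular Surrogate

For a coverage function,
$$\mathbb E f(S(\theta))=\sum_Tw(T)\left(1-(1-\theta)^{|S\cap T|}\right).$$
If $\theta$ is small, $S(\theta)$ usually fits on a machine. We extrapolate from several small values of $\theta$ while preserving concavity in $|S\cap T|$. Filmus and Ward [13] also build a submodular potential from subsampled values, using positive coefficients. Extrapolation requires both signs.

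**Lemma 1.** *For every $p\in(0,1]$ there are explicit reals $a_1,\dots,a_m$ and rates $\theta_1,\dots,\theta_m\in(0,p]$ such that*
$$\varphi(j)=\sum_{i=1}^m a_i\left(1-(1-\theta_i)^j\right)$$
*is concave and nondecreasing for $j\ge0$, and $1-\varepsilon\le\varphi(j)\le1$ for $j\ge1$. With $W=1+\sum_i|a_i|$, both $m$ and $\log W$ are $O(p^{-1}\log^2(1/\varepsilon))$.*

The proof is in Appendix C. We take $p=\Psi/(18k)$.

Let $C$ be a set of at most $\Psi/4$ elements, called the *core*. The function $f_C(S)=f(C\cup S)-f(C)$ is a coverage function. Define its surrogate by
$$g(S)=\sum_ia_i\,\mathbb E f_C(S(\theta_i))=\sum_{T:\,T\cap C=\emptyset}w(T)\,\varphi(|S\cap T|).$$
By Lemma 1, $g$ is monotone and submodular, and
$$(1-\varepsilon)f_C\le g\le f_C.\tag{1}$$

### 2.2 Estimating Marginal Gains

**Lemma 2.** *Let $M=\max_e\Delta_f(e\mid C)$, and let $\eta,\zeta\in(0,1)$ satisfy $2W/\eta\le2^{\Psi/3}$. For $|S|\le k$, the gain $\Delta_g(e\mid S)$ can be estimated within $\eta M$, with failure probability at most $\zeta$, using $O(mW^2\eta^{-2}\log(2/\zeta))$ queries. Each query is $C\cup R$ or $C\cup R\cup\{e\}$, where $|R|\le\Psi/3$ and $R$ is drawn independently of $e$.*

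*Proof.* If $e\in S$, return 0. Otherwise,
$$\Delta_g(e\mid S)=\sum_ia_i\theta_i\,\mathbb E\,\Delta_f(e\mid C\cup S(\theta_i)).$$
Draw $R_i\sim S(\theta_i)$ for each $i$ and evaluate the sum, omitting terms with $|R_i|>\Psi/3$. Since $\mathbb E|R_i|\le\Psi/18$, each term is omitted with probability at most $2^{-\Psi/3}$. The bias is therefore at most $WM2^{-\Psi/3}\le\eta M/2$.

Each sample lies in $[-WM,WM]$. By Hoeffding's inequality, the average of $\lceil8W^2\eta^{-2}\ln(2/\zeta)\rceil$ samples is within $\eta M/2$ of its mean with probability at least $1-\zeta$. ∎

### 2.3 Robust Low-Adaptive Greedy (RLAG)

RLAG is a variant of adaptive sequencing [2, 7, 9] with descending thresholds, as in the LAG procedure of [11]. We include an analysis because its marginal gains are inexact.

Its input is a monotone submodular $h$ with $h(\emptyset)=0$ and singleton values at most $M$, a budget $b\le k$, and $\eta\in(0,\varepsilon]$. It uses estimates $\hat\Delta$ of the gains of $h$. Estimates with respect to different sets use fresh randomness. The grid $\Lambda(s)$ consists of the positive terms of the sequence
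$$\lambda_0=0,\qquad\lambda_{j+1}=\min\{s,\lfloor(1+\eta)\lambda_j\rfloor+1\}.$$

**Algorithm 1** RLAG$(h,b,M,\eta)$

```
 1: if b = 0 or M = 0 then return ∅
 2: S ← ∅,  t ← 0,  τ ← (1−ε)M
 3: while τ ≥ ηM/k do
 4:    X ← {e ∈ N : Δ̂(e | S) ≥ τ}
 5:    while X ≠ ∅ do
 6:       draw x_1, …, x_{b−t} independently and uniformly from X
 7:       for λ ∈ Λ(b−t) in parallel do
 8:          X_λ ← {e ∈ X : Δ̂(e | S ∪ {x_1, …, x_λ}) ≥ τ}
 9:       λ* ← least λ ∈ Λ(b−t) with |X_λ| ≤ (1−ε)|X|, or b−t if none
10:       S ← S ∪ {x_1, …, x_λ*},  t ← t + λ*,  X ← X_λ*
11:       if t = b then return S
12:    τ ← (1−ε)τ
13: return S
```

**Lemma 3.** *RLAG returns a set $S$ with $|S|\le b$ in $O(\varepsilon^{-2}\log(k/\eta)\log n)$ adaptive rounds. Each round estimates gains with respect to $O(\eta^{-1}\log(2k))$ sets. Moreover:*

*(a) If every estimate has error at most $\eta M$, then for every $O$ with $|O|\le k$,*
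$$\mathbb E h(S)\ge\left(1-e^{-(1-\varepsilon)^2b/k}\right)h(O)-3\eta kM.$$

*(b) If the estimates are exact, $\eta=\varepsilon$ and $b\ge1$, then*
$$\mathbb E\max_e\Delta_h(e\mid S)\le 3\,\mathbb E h(S)/b+M/k.$$

The proof is in Appendix D.

## 3 The LEAP Algorithm

**Motivation.** The error in Lemma 2 scales with the largest gain $M$, whereas a greedy algorithm needs error about $\varepsilon\,\mathrm{OPT}/k$. If $M$ is close to OPT, this costs about $k^2$ samples per gain. Can that cost be avoided?

**Description.** LEAP first selects a small core using exact gains and places it on every machine. The largest remaining gain is then $O(\mathrm{OPT}/(\varepsilon\Psi))$ in expectation. The rest of the budget is spent on the surrogate.

**Algorithm 2** LEAP$(f,k,\Psi,\varepsilon)$

```
1: c ← ⌊εΨ⌋,  η ← ε²Ψ/k
2: C ← RLAG(f, c, max_e f({e}), ε), using exact gains
3: M ← max_e Δ_f(e | C);  let g be the surrogate of f_C
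4: S ← RLAG(g, k−c, M, η), using the estimates of Lemma 2
5: return C ∪ S
```

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon\in(0,1/2)$, and suppose that*
$$L:=C_0\,\frac k\Psi\,\log^2\frac2\varepsilon\le\Psi.$$
*Then LEAP, run with accuracy $\varepsilon/26$, is $\Psi$-local and has ratio $1-1/e-\varepsilon$ on coverage functions. It uses $O(\varepsilon^{-2}\log(k/\varepsilon)\log n)$ adaptive rounds and $O(2^Ln\log^4n)$ queries. The queries of each round fit on $O(2^L(n/\Psi)\log^2n)$ machines.*

*Proof.* Write $\varepsilon$ for the internal accuracy. We show that the ratio is $1-1/e-26\varepsilon$.

*Resources.* By Lemma 1, a sufficiently large $C_0$ ensures
$$2mW/\eta\le2^{L/10}\le2^{\Psi/3},$$
so Lemma 2 applies. By Lemma 3, the number of estimates is at most a fixed polynomial in $n/\varepsilon$. Choose $\zeta$ to be $\varepsilon$ divided by this bound. The round and query counts follow by multiplying the bounds in Lemmas 2 and 3.

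All candidates $e$ can share the same sampled sets $R$. A round then uses $O(2^L\log^2n)$ such sets. One machine holds $C$, one set $R$ and $\lfloor\Psi/3\rfloor$ candidates, which is at most $\Psi$ elements. In Line 2, a machine holds at most $c$ selected elements and $\lfloor\Psi/3\rfloor$ candidates. This gives locality and the machine count.

*The core.* If $c\ge1$, then $c\ge\varepsilon\Psi/2$, and Lemma 3(b) gives
$$\mathbb EM\le\frac{3\,\mathrm{OPT}}c+\frac{\mathrm{OPT}}k\le\frac{7\,\mathrm{OPT}}{\varepsilon\Psi}.\tag{2}$$
If $c=0$, the final bound in (2) holds because $M\le\mathrm{OPT}$ and $\varepsilon\Psi<1$.

*The ratio.* For the analysis, move each estimate to the nearest value within $\eta M$ of the true gain. The modified run agrees with the actual run with probability at least $1-\varepsilon$. Their expected values thus differ by at most $\varepsilon\,\mathrm{OPT}$.

Let $O$ be optimal, and put $\alpha=1-e^{-(1-\varepsilon)^3}\ge1-1/e-3\varepsilon$. Since $k-c\ge(1-\varepsilon)k$, inequality (1) and Lemma 3(a) show that the modified run satisfies
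$$\begin{aligned}\mathbb E[f(C\cup S)\mid C]&\ge f(C)+\alpha\, g(O)-3\eta kM\\&\ge f(C)+\alpha(1-\varepsilon)(\mathrm{OPT}-f(C))-3\eta kM\\&\ge(1-1/e-4\varepsilon)\,\mathrm{OPT}-3\eta kM.\end{aligned}$$
By (2), $3\eta k\,\mathbb EM\le21\varepsilon\,\mathrm{OPT}$. The losses add up to $26\varepsilon\,\mathrm{OPT}$. ∎

## 4 Hardness for Local Algorithms

**Motivation.** LEAP uses its queries only to form averages. Could an algorithm that exploits exact answers reach $k=\Psi^2$ with polynomially many queries? Could it go beyond $\Psi^2$ by finding a good set without estimating its value? Both answers are negative.

**Theorem 2.** *Every randomized $\Psi$-local algorithm making at most $Q$ exact value queries has ratio*
$$O\left(\frac{\Psi\cdot\min\{\Psi,\log(nQ)\}}k+\frac kn\right)$$
*on coverage functions.*

**Overview of Proof.** We hide one valuable block among $\lfloor n/k\rfloor$ blocks. Its identity has a tiny effect on every linear combination of $Q$ small queries, measured against an $L^1$ norm of that combination (Lemma 5). This holds however large the coefficients are. We then add Gaussian noise to the coverage weights. The noise has small total mass, yet it dominates this effect for all such combinations at once (Lemmas 6 and 7).

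For functions $w,P$ on $2^{\mathcal N}$, write $\langle w,P\rangle=\sum_Tw(T)P(T)$. For a probability distribution $\nu$, write $\|P\|_\nu=\langle\nu,|P|\rangle$. A *test* is a function
$$P=\sum_{i=1}^Qc_i\chi_{S_i},\qquad c_i\in\mathbb R,\quad|S_i|\le\Psi.$$

### 4.1 A Hidden Block

Balkanski, Rubinstein and Singer [3] use good and bad coverage blocks that agree on small sets to prove hardness of optimization from samples. Our queries are chosen by the algorithm and may span many blocks, so we use a different construction.

Fix an integer $d\ge1$ and $\rho\in(0,1]$. Markov's polynomial inequality states that $|q'(0)|\le2d^2\max_{[0,1]}|q|$ whenever $\deg q\le d$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu=\mu^+-\mu^-$ on $[0,1]$, of total variation at most $2d^2$, with
$$\int q\,d\mu=q'(0)\qquad\text{whenever }\deg q\le d.$$

Let $\pi_{A,\theta}$ be the distribution of $A(\theta)$. Let $\iota_A$ give weight 1 to each singleton subset of $A$ and weight 0 to all other sets. Define
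$$\sigma_{A,\rho}=\int\pi_{A,\rho u}\,d\mu(u)-\rho\,\iota_A.$$
We have $\langle\pi_{A,u},\chi_S\rangle=1-(1-u)^{|S\cap A|}$ and $\langle\iota_A,\chi_S\rangle=|S\cap A|$. Also, sampling at rate $\rho$ and then at rate $u$ is sampling at rate $\rho u$. Hence
$$\langle\sigma_{A,1},\chi_S\rangle=0\ \text{ if }|S\cap A|\le d,\qquad\sigma_{A,\rho}=\mathbb E\,\sigma_{A(\rho),1}.\tag{3}$$

Fix disjoint blocks $B_1,\dots,B_\ell$ of size $k$, where $\ell=\lfloor n/k\rfloor$. Let $\mathbf A$ be the union of a uniformly random subfamily of the blocks. For $1\le b\le\ell$, define the nonnegative weights
$$w_0=\mathbb E\int\pi_{\mathbf A,\rho u}\,d|\mu|,\qquad w_b=\mathbb E\left[\int\pi_{\mathbf A\setminus B_b,\rho u}\,d\mu^++\int\pi_{\mathbf A\cup B_b,\rho u}\,d\mu^-\right]+\frac\rho2\iota_{B_b}.$$
Let $f_0$ and $f_b$ be the corresponding coverage functions.

**Lemma 4.** *For $b\ge1$, every set $S$ and every function $P$,*
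$$\frac\rho2|S\cap B_b|\le f_b(S)\le2d^2+\frac\rho2|S\cap B_b|,\qquad|\langle w_b-w_0,P\rangle|\le\mathbb E|\langle\sigma_{\mathbf A,\rho},P\rangle|.$$

*Proof.* The bracketed part of $w_b$ has total mass at most $2d^2$, which gives the first claim. The law of $\mathbf A$ is the equal mixture of the laws of $\mathbf A\setminus B_b$ and $\mathbf A\cup B_b$. Substituting this into $w_0$ gives
$$w_b-w_0=\frac12\,\mathbb E\int(\pi_{\mathbf A\setminus B_b,\rho u}-\pi_{\mathbf A\cup B_b,\rho u})\,d\mu+\frac\rho2\iota_{B_b}=\frac12\,\mathbb E\left[\sigma_{\mathbf A\setminus B_b,\rho}-\sigma_{\mathbf A\cup B_b,\rho}\right].$$
The triangle inequality and the same mixture identity give the second claim. ∎

### 4.2 The Effect on a Test

In Sections 4.2 and 4.3, set
$$D=\lceil\log(2nQ)\rceil,\qquad d=20D,\qquad\rho=\frac D{24\Psi},\qquad\text{and assume }D\le\Psi.\tag{4}$$

**Lemma 5.** *For every $A\subseteq\mathcal N$ there is a probability distribution $\nu_A$ on $2^{\mathcal N}$ such that every test $P$ satisfies*
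$$|\langle\sigma_{A,\rho},P\rangle|\le4d^2n\,2^{5D-d}\,\|P\|_{\nu_A}.$$

*Proof.* Fix $P=\sum_ic_i\chi_{S_i}$. Put $R=A(\rho)$ and $G(\theta)=\mathbb E|P(A(\theta))|$. Let $E_i$ be the event $|R\cap S_i|>d$. By (3), $R$ contributes nothing unless some $E_i$ occurs. Therefore
$$|\langle\sigma_{A,\rho},P\rangle|\le\sum_{i=1}^Q\left(\int\mathbb E\big[\mathbf 1_{E_i}|P(R(u))|\big]\,d|\mu|(u)+\Pr[E_i]\sum_{e\in\mathcal N}|P(\{e\})|\right).\tag{5}$$
The event $E_i$ is rare, but $|P|$ could be large on it. We bound the integrand in three steps. Fix $i$ and $u$, and write $S=S_i\cap A$, $\theta=\rho u$ and $T=R(u)$.

*Step 1: removing the indicator.* Given $T$, the elements of $A\setminus T$ belong to $R$ independently, each with probability at most $\rho$. Since $\mathbf 1_{E_i}\le2^{|R\cap S|-d}$,
$$\mathbb E\big[\mathbf 1_{E_i}|P(T)|\big]\le2^{-d}(1+\rho)^\Psi\,\mathbb E\big[2^{|T\cap S|}|P(T)|\big].\tag{6}$$

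*Step 2: raising the density outside $S$.* Let $\gamma=1/(12\Psi)$. Independently give each element of $A\setminus S$ at most one of the labels $1,\dots,2D$, each label having probability $\gamma$. For $I\subseteq\{1,\dots,2D\}$, let $Z_I$ be the set of elements with a label in $I$.

Each of $S_1,\dots,S_Q$ has at most $D/6$ labelled elements in expectation. With probability at least $1-Q2^{-D}\ge1/2$, all of them have at most $D$. Fix $T$ and such a labelling. Each term of $P(T\cup Z_I)$ depends on at most $D$ of the indicator bits of $I$. Thus $P(T\cup Z_I)$ is a multilinear polynomial of degree at most $D$ in these bits.

We now symmetrize, as in Minsky and Papert. A monomial of degree $s$ has average $\binom js/\binom{2D}s$ over the sets $I$ of size $j$. Hence the average of $P(T\cup Z_I)$ over those sets is a polynomial $q(j)$ of degree at most $D$, and $q(0)=P(T)$. Lagrange interpolation gives $q(0)=\sum_{j=D}^{2D}\beta_jq(j)$, where the $\beta_j$ depend only on $D$ and
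$$\sum_j|\beta_j|\le\sum_{j=D}^{2D}\frac{(2D)^D}{(j-D)!\,(2D-j)!}=\frac{(4D)^D}{D!}\le11^D.$$
Take absolute values and average over all labellings. The labellings we excluded contribute nonnegative terms, so for every $T$,
$$|P(T)|\le2\sum_{j=D}^{2D}|\beta_j|\,\mathbb E|P(T\cup Z_j)|,\qquad Z_j\sim(A\setminus S)(j\gamma).\tag{7}$$

*Step 3: raising the density inside $S$.* Let $T\sim A(\theta)$ be random again. The set $T\cup Z_j$ has independent coordinates, with density $\theta$ on $S$ and density $\theta_j=1-(1-\theta)(1-j\gamma)$ on $A\setminus S$. Since $D\gamma=2\rho$, we have $2\theta\le\theta_j\le5\rho<1/2$. For every $Y\subseteq S$,
$$2^{|Y|}\Pr[S(\theta)=Y]\le\theta_j^{|Y|}\le(1-5\rho)^{-\Psi}\Pr[S(\theta_j)=Y].$$
Consequently,
$$\mathbb E\big[2^{|T\cap S|}|P(T\cup Z_j)|\big]\le(1-5\rho)^{-\Psi}G(\theta_j).\tag{8}$$
The distribution on the right no longer depends on $S$.

*Combining the steps.* For $0\le x\le1/2$ we have $1+x\le(1-x)^{-1}\le4^x$. Hence $(1+\rho)^\Psi(1-5\rho)^{-\Psi}\le4^{6\rho\Psi}=2^{D/2}$.

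Draw $u$ proportionally to $|\mu|$ and $j$ proportionally to $|\beta_j|$, and let $\nu'$ be the law of $A(\theta_j)$. By (6)–(8), the integrals in (5) sum to at most
$$Q\cdot2d^2\cdot2^{1-d}\,2^{D/2}\,11^D\,\|P\|_{\nu'}\le2d^2\,2^{5D-d}\|P\|_{\nu'},$$
using $2Q\le2^D$ and $11\sqrt2\le16$.

Let $\nu''$ be uniform on the singletons. Since $\Pr[E_i]\le2^{-d}(1+\rho)^\Psi$, the remaining terms of (5) sum to at most $n2^{5D-d}\|P\|_{\nu''}$. Neither distribution depends on $P$, so $\nu_A=(\nu'+\nu'')/2$ proves the lemma. ∎

### 4.3 Masking Exact Answers

**Lemma 6.** *Suppose $Q\le2^n$. For every probability distribution $\nu$ on $2^{\mathcal N}$, there are weights $s\ge0$ with $\sum_Ts(T)\le1$ such that every test satisfies*
$$\|P\|_\nu\le120\,n^2Q\,\max_Ts(T)|P(T)|.$$

The proof, in Appendix E, uses the heavy-tailed rescaling behind precision sampling and $\ell_p$ subspace embeddings [1, 20].

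By (4), $Q\le2^\Psi\le2^n$. Apply Lemma 6 to $\nu=\mathbb E\,\nu_{\mathbf A}$, and let $v(P)$ be the vector with coordinates $s(T)P(T)/(2n)$. Lemmas 4–6 show that for every test $P$ and every $b$,
$$|\langle w_b-w_0,P\rangle|\le960\,d^2n^4Q\,2^{5D-d}\,\|v(P)\|_2\le\frac1n\|v(P)\|_2.\tag{9}$$
The last step uses $n^5Q\le2^{5D-5}$ and $12000D^22^{-10D}\le1$ for $D\ge2$.

Let $\xi=(\xi_T)_{T\subseteq\mathcal N}$ have independent standard Gaussian coordinates. For $0\le b\le\ell$, define
$$F_b(S)=\langle w_b+s,\chi_S\rangle+\langle\xi,v(\chi_S)\rangle.$$
Let $\mathcal E$ be the event $\max_T|\xi_T|\le2n$. Then $\Pr[\mathcal E]\ge1-2^{n+1}e^{-2n^2}\ge1/2$. On $\mathcal E$, each added weight $s(T)(1+\xi_T/(2n))$ lies in $[0,2s(T)]$. Thus, on $\mathcal E$, $F_b$ is a coverage function and
$$f_b\le F_b\le f_b+2.\tag{10}$$

**Lemma 7.** *For any $\Psi$-local algorithm making at most $Q$ queries, its output distributions on $F_b$ and on $F_0$ have total variation distance at most $1/(2n)$.*

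*Proof.* It suffices to fix the algorithm's random bits. We extend it, within its query and output limits, to answer sequences that no coverage function produces.

Let $S_1,S_2,\dots$ be its queries. By Gram–Schmidt, subtract from $\chi_{S_i}$ a linear combination of the earlier $\chi_{S_j}$ to obtain $P_i$, with $v(P_i)$ orthogonal to all earlier $v(\chi_{S_j})$. The function $P_i$ is determined by the earlier answers. Given these, the $i$th answer under $F_b$ is equivalent to
$$\langle w_b+s,P_i\rangle+\langle\xi,v(P_i)\rangle,$$
and likewise under $F_0$.

By induction, the component of $\xi$ orthogonal to the earlier query vectors is still standard Gaussian given the earlier answers. The two conditional laws of the answer are therefore Gaussians with the same variance $\|v(P_i)\|_2^2$. If $v(P_i)=0$, they coincide by (9), and we skip this index. Otherwise their Kullback–Leibler divergence is $t_i^2/2$, where
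$$t_i=\langle w_b-w_0,P_i\rangle/\|v(P_i)\|_2.$$

Along any transcript, $P=\sum_it_iP_i/\|v(P_i)\|_2$ is a test. It satisfies $\langle w_b-w_0,P\rangle=\sum_it_i^2=\|v(P)\|_2^2$. By (9), $\sum_it_i^2\le1/n^2$. The chain rule bounds the divergence between the transcripts by $1/(2n^2)$, and Pinsker's inequality finishes the proof. ∎

### 4.4 The Optimal Ratio

*Proof of Theorem 2.* Let the algorithm have ratio $\alpha$ and output $S$. Choose $b$ uniformly from $\{1,\dots,\ell\}$, and let $D=\lceil\log(2nQ)\rceil$.

Suppose first that $D>\Psi$. Use Section 4.1 with $d=\Psi$ and $\rho=1$. By (3) and Lemma 4, $f_b$ agrees with $f_0$ on all sets of size at most $\Psi$. The output is then independent of $b$, so $\mathbb E|S\cap B_b|\le k/\ell$. Lemma 4 gives $\alpha k/2\le2\Psi^2+k/(2\ell)$, that is,
$$\alpha\le4\Psi^2/k+1/\ell.$$

Now suppose that $D\le\Psi$, and use the parameters (4). On $F_0$ the output is independent of $b$. By Lemma 7, the output on $F_b$ satisfies $\mathbb E|S\cap B_b|\le k/\ell+k/(2n)$. The guarantee of the algorithm applies whenever $\mathcal E$ occurs. By Lemma 4 and (10),
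$$\alpha\,\frac{\rho k}2\Pr[\mathcal E]\le\mathbb E[F_b(S)\mathbf 1_{\mathcal E}]\le(2d^2+2)\Pr[\mathcal E]+\frac\rho2\left(\frac k\ell+\frac k{2n}\right).$$
Therefore
$$\alpha\le\frac{4d^2+4}{\rho k}+\frac2\ell+\frac1n=O\left(\frac{\Psi D}k+\frac kn\right).$$
Both cases give the stated bound, since $\ell\ge n/(2k)$. ∎

**Corollary 1.** *Fix $\gamma>0$. For sufficiently large $n$, all $1\le\Psi\le k\le n$ and all $Q\ge n^{1+\gamma}$, the best ratio of a $\Psi$-local algorithm with $Q$ queries on coverage functions is*
$$\Theta_\gamma\left(\min\left\{1,\ \frac{\Psi\cdot\min\{\Psi,\log Q\}}k+\frac kn\right\}\right).$$

*Proof.* The upper bound is Theorem 2. For the lower bound, recall that by submodularity a uniformly random $j$-subset of a set $Y$ has expected value at least $jf(Y)/|Y|$. In particular, a random $k$-set has ratio $k/n$.

For the other term, put $k'=\min\{k,\lfloor c\,\Psi\min\{\Psi,\log Q\}\rfloor\}$, where $c=c(\gamma)>0$ is small. If $k'\ge\Psi$, apply Theorem 1 with budget $k'$ and $\varepsilon=1/10$. Here $L=O(c)\min\{\Psi,\log Q\}$, so $L\le\Psi$ and at most $Q$ queries are made. The ratio is at least $k'/(2k)$.

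If $k'<\Psi$ and $n$ is large, then $\Psi<1/c$. The best singleton then has ratio at least $1/k\ge c^2\Psi^2/k$. ∎

## 5 Conclusion

For coverage objectives, machine memory limits the solution size less than it does for general submodular functions. When $k=o(n)$, polynomially many value queries gain a factor $\Theta(\min\{\Psi,\log n\})$, and no more. Within that range, the ratio $1-1/e-\varepsilon$ and polylogarithmic adaptivity are both attainable.

The results have several limitations. The constants are large, and we report no experiments. LEAP replicates the data by a factor $O(2^L\log^2n)$, which is $n^{o(1)}$ for fixed $\varepsilon$ and $k=o(\Psi\log n)$. The hard instances have exponentially many nonzero weights. They do not exclude better results for functions with few nonzero weights, which can be reconstructed from unrestricted queries [8], or for algorithms that read the representation of $f$. Finally, Theorem 2 charges for each query. We do not know whether the logarithmic limit persists if polynomially many machines may each query all subsets of their own elements for free.

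## A MapReduce Model

As in [11], memory is measured in elements, which may be large records such as images or rows of a similarity matrix. A machine holds at most $\Psi$ elements and learns about $f$ only by querying subsets of them. A coordinator handles element names and numerical answers, which are not charged to $\Psi$. The output is a list of names.

Every algorithm in this model is $\Psi$-local, so Theorem 2 applies with any number of machines and rounds. Conversely, each adaptive round of LEAP is one MR round followed by aggregation at the coordinator. If total memory must be $O(n)$, the machine loads can be queued on $O(n/\Psi)$ machines. This multiplies the number of rounds by $O(2^L\log^2n)$.

## B The Benchmark Objectives Are Coverage Functions

For any random set $T$, the map $S\mapsto\Pr[S\cap T\ne\emptyset]$ is a coverage function. The class is closed under nonnegative sums and convergent nonnegative integrals. Maximum coverage belongs to it by definition. The other three objectives of [11] are sums over $i$ of the following terms.

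- **Image summarization.** For similarities $s_{ij}\ge0$, we have $\max_{j\in S}s_{ij}=\int_0^\infty\chi_S(\{j:s_{ij}>t\})\,dt$.
- **Influence maximization.** User $i$ is influenced with probability $\Pr[S\cap T_i\neq\emptyset]$. Here $T_i$ contains $i$, and contains each neighbor of $i$ independently with probability $p$.
- **Revenue maximization.** For $0<\alpha<1$ and $y=\sum_{j\in S}w_{ij}$ with $w_{ij}\ge0$,
$$y^\alpha=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-ty})\,t^{-1-\alpha}\,dt.$$
The factor $1-e^{-ty}$ is the probability that $S$ meets a set containing each $j$ independently with probability $1-e^{-tw_{ij}}$.

## C Analysis of the Surrogate

*Proof of Lemma 1.* We integrate a Jackson kernel [14] twice. Let $r=7+\lceil\log(1/\varepsilon)\rceil$, and let $J$ be the least odd integer with $J\ge16r/p$. For $y=\cos^2t$ with $0\le t\le\pi/2$, set
$$K(y)=\left(\frac{\sin Jt}{J\sin t}\right)^{2r}.$$
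The quotient $\sin Jt/\sin t$ is the Chebyshev polynomial $U_{J-1}(\cos t)$, which is even. The recurrence $U_{j+1}=2xU_j-U_{j-1}$ shows that its coefficients have absolute sum at most $3^J$. Hence
$$K(y)=\sum_{i=1}^m\kappa_iy^{i-1},\qquad m\le rJ,\qquad\sum_i|\kappa_i|\le3^{2rJ}.$$

Put $z=1-16/J^2$ and $Z=\int_0^1K(y)\ln(1/y)\,dy$. Define
$$\varphi(j)=\frac1Z\int_0^1K(y)\min\{j\ln(1/z),\ \ln(1/y)\}\,dy.$$
Since $K\ge0$, this function is concave, nondecreasing and at most 1.

*Representation.* The minimum equals $\int_{z^j}^1\mathbf 1[y<v]\,dv/v$. Exchanging the integrals gives
$$\varphi(j)=\sum_{i=1}^m\frac{\kappa_i}{i^2Z}\left(1-z^{ij}\right).$$
So take $a_i=\kappa_i/(i^2Z)$ and $\theta_i=1-z^i\le16m/J^2\le p$.

*Accuracy.* Write $x=1-y=\sin^2t$. If $x\le J^{-2}$, then $Jt\le\pi/2$, so $\sin Jt\ge(2/\pi)J\sin t$ and $K(y)\ge4^{-r}$. Using $\ln(1/y)\ge x$, we get
$$Z\ge4^{-r}/(2J^4).$$
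If $x\ge16/J^2$, then $K(y)\le(J^2x)^{-r}\le16^{3-r}(J^2x)^{-3}$. Moreover,
$$\int_{16/J^2}^1x^{-3}\ln\frac1{1-x}\,dx\le\frac{J^2}8+8\le J^2,$$
where we use $\ln\frac1{1-x}\le2x$ below $1/2$ and $x^{-3}\le8$ above $1/2$.

For $j\ge1$ and $y\ge z$, the minimum in the definition of $\varphi$ is $\ln(1/y)$. Therefore
$$1-\varphi(j)\le\frac1Z\int_0^zK(y)\ln(1/y)\,dy\le\frac{16^{3-r}J^{-4}}Z\le2^{13-2r}\le\varepsilon.$$

Finally, $W\le1+3^{2rJ}/Z=2^{O(rJ)}$, and $rJ=O(p^{-1}\log^2(1/\varepsilon))$. ∎

## D Analysis of RLAG

*Proof of Lemma 3.* Assume $b\ge1$ and $M>0$, since otherwise the claims are immediate. There are $O(\varepsilon^{-1}\log(k/\eta))$ thresholds. Every inner iteration that does not return shrinks $X$ by a factor $1-\varepsilon$. Also, $\lambda_{j+1}>(1+\eta)\lambda_j$ until the grid reaches its endpoint. These facts give the resource bounds.

Let $\delta\le\eta M$ bound the estimation error. Call each draw appended on Line 10 a *step*, even if it repeats an element. Let $S_t$ be the set after $t$ steps, and let $\tau_t$ be the threshold at step $t$. If RLAG returns on Line 13, pad the run to $b$ steps with *idle* steps at the final threshold.

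Before a threshold is lowered, every element has received an estimate below it, with respect to some subset of the current solution. By submodularity, at all times,
$$\Delta_h(e\mid S)\le\frac\tau{1-\varepsilon}+\delta\qquad\text{for all }e.\tag{11}$$
At the first threshold, this follows from the bound $M$ on singleton values.

Reveal the draws of each iteration in order, and reveal the estimates for a prefix as soon as that prefix is complete. Whether another step occurs is then determined by the past, and its element is uniform in $X$. Call a non-idle step $t$ *good* if at least a $1-\varepsilon$ fraction of $X$ has gain at least $\tau_t-\delta$ with respect to $S_{t-1}$. Otherwise call it *bad*. This too is determined by the past.

Suppose an iteration selects $\lambda^*=\lambda_{j+1}$. If $j=0$, its only step is good by the definition of $X$. If $j>0$, then $|X_{\lambda_j}|>(1-\varepsilon)|X|$, so by submodularity the first $\lambda_j+1$ steps are good. At most $\eta\lambda_j$ steps remain. Hence every run has at most $\eta b$ bad steps.

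*(a)* Given the past, the expected gain of step $t$ is at least
$$(1-\varepsilon)\tau_t-\eta M-M\cdot\mathbf 1[t\text{ is bad}].$$
For good steps this follows from the definition. For bad steps it follows from $\tau_t\le M$, and for idle steps from $\tau_t\le\eta M$.

By (11), $h(O)-h(S_{t-1})\le k(\tau_t/(1-\varepsilon)+\delta)$. Thus $u_t=h(O)-\mathbb Eh(S_t)$ satisfies
$$u_t\le\left(1-\frac{(1-\varepsilon)^2}k\right)u_{t-1}+2\eta M+M\Pr[t\text{ is bad}].$$
Iterating gives $u_b\le e^{-(1-\varepsilon)^2b/k}h(O)+3\eta kM$.

*(b)* Now $\delta=0$. If RLAG returns on Line 13, then (11) bounds every gain by $\varepsilon M/((1-\varepsilon)k)\le M/k$.

Otherwise it makes at least $(1-\varepsilon)b$ good steps, each at a threshold no smaller than the final one. By (11), every final gain is then at most
$$\frac1{(1-\varepsilon)^2b}\sum_{t\text{ good}}\tau_t.$$
A good step has conditional expected gain at least $(1-\varepsilon)\tau_t$, so $\mathbb E\sum_{t\text{ good}}\tau_t\le\mathbb Eh(S)/(1-\varepsilon)$. The claim follows from $(1-\varepsilon)^{-3}\le3$. ∎

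## E Analysis of the Masking Weights

*Proof of Lemma 6.* Draw independent $U_T$, uniform on $(0,1)$, and set $s_0(T)=\nu(T)/U_T$. Put $H=10nQ$ and $\zeta=2^{-n-3}/H$.

The tests lie in at most $2^{nQ}$ subspaces, each of dimension at most $Q$. Identify functions that agree on the support of $\nu$, so that $\|\cdot\|_\nu$ is a norm. In each subspace, fix a $\zeta$-net of the unit sphere with at most $(3/\zeta)^Q$ points. Consider three events.

1. *Every $U_T$ is at least $2^{-n-2}$.* This fails with probability at most $1/4$.

2. *The sum $\sum_Ts_0(T)\mathbf 1[U_T\ge2^{-n-2}]$ is at most $6n$.* Its mean is $(n+2)\ln2\le3n/2$, so this fails with probability at most $1/4$.

3. *Every net point $P$ has $\max_Ts_0(T)|P(T)|\ge1/H$.* For one point, the failure probability is
$$\prod_T\max\{0,\,1-H\nu(T)|P(T)|\}\le e^{-H}.$$
Since $Q\le2^n$, the total number of net points is at most $(24\cdot4^nH)^Q\le(240n8^n)^Q\le e^{9nQ}$. So this event fails with probability at most $e^{-nQ}<1/2$.

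Fix an outcome in which all three events hold. Then $\sum_Ts_0(T)\le6n$. The first event also gives $\max_Ts_0(T)|P(T)|\le2^{n+2}\|P\|_\nu$ for every function $P$.

Now compare any test $P$ with $\|P\|_\nu=1$ to its nearest net point. We obtain
$$\max_Ts_0(T)|P(T)|\ge\frac1H-2^{n+2}\zeta=\frac1{2H}.$$
By homogeneity, $s=s_0/(6n)$ satisfies the lemma, since $12nH=120n^2Q$. ∎
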